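\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Int}{int}
\newcommand{\dd}{\mathrm d}
\newcommand{\HH}{\mathcal H}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\textbf{Linear convergence of a relaxed CQ algorithm for split feasibility problems with one regular solution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong's adaptive relaxed CQ algorithm converges linearly when the split feasibility problem is boundedly linearly regular, which requires an error bound around every solution. We add an occasional extrapolation, at no cost in projections or operator evaluations, and prove that an error bound around a single, unknown solution is enough. The only other requirement is that the solution set have a relative interior point, which is automatic in finite dimensions. Weak convergence for all consistent problems and linear convergence under bounded linear regularity are retained, and we give a dimension-free complexity bound. Examples show that the original algorithm can be sublinear under the new hypothesis, and that no CQ-type method can do without the relative interior point.
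\end{abstract}

\section{Introduction}

Let $A:\HH_1\to\HH_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq\HH_1$ and $Q\subseteq\HH_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for a point of
\[
\Omega=\{x\in C: Ax\in Q\}.
\]
We always suppose that $\Omega\neq\emptyset$. Then $\Omega$ consists of the minimizers over $C$ of $f(x)=\frac12\|(I-P_Q)Ax\|^2$, whose gradient is $\nabla f(x)=A^*(I-P_Q)Ax$. The projected gradient method for this problem is Byrne's CQ algorithm \cite{Byrne}, and its relaxed form is
\begin{equation}\label{CQ}
x_{n+1}=(1-\lambda_n)x_n+\lambda_nP_C\big(x_n-\tau_n\nabla f(x_n)\big).
\end{equation}

L\'opez et al.\ \cite{Lopez} introduced a dynamic stepsize $\tau_n$ that does not involve $\|A\|$, and Dong \cite{Dong} recently combined it with an adaptive choice of $\lambda_n$. Dong proved that the resulting sequence converges weakly. The convergence is linear if an error bound
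\begin{equation}\label{EB}
\gamma\,\dd_\Omega(x)\le \dd_Q(Ax)
\end{equation}
holds on each bounded subset of $C$, with $\gamma>0$ depending on the subset. This assumption is called bounded linear regularity.

Earlier results on fast convergence fall into three groups. The first assumes an error bound throughout a region that contains the iterates. It includes the work of Wang et al.\ \cite{WangHu} and Cegielski et al.\ \cite{CRZ} on CQ algorithms, as well as the recent parameter-free accelerated methods \cite{DLL,JTZ}. The second group is local: the bound must hold at the point to which the iterates happen to converge, or the method must start close to a point where it holds (see, e.g., \cite{LTT,GBH}). The third group obtains finite termination by overrelaxation \cite{Polyak,BWWX,KRZ}. It needs an interior point, as in $C\cap\Int A^{-1}(Q)\ne\emptyset$, and so excludes nontrivial equality constraints on $Ax$. Apart from these, cutting-plane methods reduce the residual linearly without any regularity, but their rate depends on the dimension.

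In this paper, we show that the error bound is needed at only one solution. That solution is unknown to the algorithm and may be far from the initial point. Our method performs Dong's steps and occasionally extrapolates along the line through two iterates. We prove the following.
\begin{itemize}
\item[(i)] The method always converges weakly, and it converges linearly under bounded linear regularity. It also converges linearly if \eqref{EB} holds near \emph{some} solution and $\Omega$ has a relative interior point (Theorems \ref{weak} and \ref{linear}).
\item[(ii)] In the latter case, a residual of order $\varepsilon$ is reached in $O(\ln(1/\varepsilon))$ iterations, with a dimension-free bound. The constant $\gamma$ in this bound may be taken at the best-conditioned solution (Theorems \ref{complexity} and \ref{fast}).
\item[(iii)] Without extrapolation, linear convergence fails under the new hypothesis, already in the plane (Example \ref{slow}). Without a relative interior point, it fails for every method built from $\nabla f$, $P_C$ and linear combinations (Theorem \ref{lower}).
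\end{itemize}
To our knowledge, global linear convergence under this hypothesis has not been obtained before for a projection method in Hilbert space.

Two ingredients are borrowed. Extrapolation over a block of steps goes back to Gearhart and Koshy \cite{GK} and Cegielski and Censor \cite{CC}. Stepping a prescribed distance beyond a separating hyperplane is Polyak's device \cite{Polyak}, and such steps are counted as in the perceptron theorem \cite{Novikoff}. The new ingredient is a test that either certifies linear convergence or produces a separating hyperplane whose normal is almost parallel to the unknown affine hull of $\Omega$. Polyak's device can then be used even if $\Int\Omega=\emptyset$.

Section 2 collects the tools we need. Section 3 contains the algorithm and its analysis. Section 4 gives examples and lower bounds, and Section 5 lists some remaining questions.

\section{Preliminaries}

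We write $\dd_E$ for the distance to a set $E$, $P_E$ for the projection onto a closed convex set $E$, and $B(x,r)$ for the closed ball. The closed affine hull of $\Omega$ is denoted by $V$, and $\ri\Omega$ is the interior of $\Omega$ relative to $V$. Recall that $\ri\Omega\ne\emptyset$ whenever $\Omega$ is finite-dimensional.

\begin{definition}
The SFP is \emph{regular at} $z\in\Omega$ with constant $\gamma>0$ if \eqref{EB} holds on $C\cap B(z,r)$ for some $r>0$. It is \emph{boundedly linearly regular} if, for each bounded subset of $C$, \eqref{EB} holds on that subset with some $\gamma>0$.
\end{definition}

Regularity at one solution does not extend to the others. It does, however, give a global bound for the distance to $V$.

\begin{lemma}\label{global}
If the SFP is regular at some $z\in\Omega$ with constant $\gamma$, then
\[
\gamma\,\dd_V(x)\le\dd_Q(Ax)\qquad\text{for all }x\in C.
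\]
\end{lemma}

\begin{proof}
Let $x_t=z+t(x-z)\in C$ with $t\in(0,1)$ small. Since $V$ is affine and $\dd_Q\circ A$ is convex and vanishes at $z$,
\[
\gamma t\,\dd_V(x)=\gamma\,\dd_V(x_t)\le\gamma\,\dd_\Omega(x_t)\le\dd_Q(Ax_t)\le t\,\dd_Q(Ax).\qedhere
\]
\end{proof}

We now write one step of Dong's algorithm as an operator. The characterization of $P_Q$ gives
\begin{equation}\label{grad}
\langle\nabla f(x),x-z\rangle\ge2f(x)\qquad(x\in\HH_1,\ z\in\Omega),
\end{equation}
so $\nabla f(x)=0$ exactly when $Ax\in Q$. Fix $\rho\in(0,4)$ and $\sigma\in(0,1)$. For $x\in\HH_1$, let
\[
\tau=\rho\frac{f(x)}{\|\nabla f(x)\|^2},\qquad
N=\rho(4-\rho)\frac{f^2(x)}{\|\nabla f(x)\|^2},
\]
with $\tau=N=0$ if $Ax\in Q$. Put $y=P_C(x-\tau\nabla f(x))$ and $D=\|x-y\|^2$, and define
\begin{equation}\label{T}
Tx=x+\sigma\Big(1+\frac ND\Big)(y-x),\qquad
\Delta(x)=\sigma(1-\sigma)\frac{(N+D)^2}{D}.
\end{equation}
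If $D=0$, we set $Tx=x$ and $\Delta(x)=0$. The algorithm of \cite{Dong} is $x_{n+1}=Tx_n$, except that we do not stop at a point $x\notin C$ with $Ax\in Q$. Part (i) of the next lemma is Dong's contraction inequality \cite[Lemma 3.2]{Dong}.

\begin{lemma}\label{step}
Let $x\in\HH_1$.
\begin{itemize}
\item[\rm(i)] $\|Tx-z\|^2\le\|x-z\|^2-\Delta(x)$ for all $z\in\Omega$.
\item[\rm(ii)] $\|Tx-x\|^2=\frac{\sigma}{1-\sigma}\Delta(x)$, and
\[
\dd_C^2(x)\le\frac{\Delta(x)}{\sigma(1-\sigma)},\qquad
\dd_Q^2(Ax)\le\frac{\|A\|^2\Delta(x)}{\sigma(1-\sigma)\rho(4-\rho)}.
\]
\item[\rm(iii)] If a nonempty set $E$ satisfies $\gamma\,\dd_E(P_Cx)\le\dd_Q(AP_Cx)$, then
\[
\dd_E(x)\le K\sqrt{\Delta(x)},\qquad
K:=\frac{1+\frac{\|A\|}{\gamma}\Big(1+\frac1{\sqrt{\rho(4-\rho)}}\Big)}{\sqrt{\sigma(1-\sigma)}}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{grad} and the nonexpansiveness of $P_C$, we have $\|y-z\|^2\le\|x-z\|^2-N$. If $D=0$, this forces $N=0$, so $x\in\Omega$ and all claims hold. Let $D>0$ and $\lambda=\sigma(1+N/D)$. Then
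\[
\begin{aligned}
\|Tx-z\|^2&=(1-\lambda)\|x-z\|^2+\lambda\|y-z\|^2-\lambda(1-\lambda)D\\
&\le\|x-z\|^2-\lambda\big(N+(1-\lambda)D\big)=\|x-z\|^2-\Delta(x).
\end{aligned}
\]
The identity in (ii) follows from \eqref{T}. For the two inequalities, note that $(N+D)^2/D\ge\max\{D,4N\}$ and $\dd_C^2(x)\le D$. Also $\|\nabla f(x)\|\le\|A\|\dd_Q(Ax)$, which gives $\rho(4-\rho)\dd_Q^2(Ax)\le4\|A\|^2N$. Finally, (iii) follows from (ii) and
\[
\dd_E(x)\le\dd_C(x)+\dd_E(P_Cx)\le\dd_C(x)+\gamma^{-1}\big(\dd_Q(Ax)+\|A\|\dd_C(x)\big).\qedhere
\]
\end{proof}

\begin{lemma}[{\cite[Lemma 2.47]{BC}}]\label{opial}
Suppose that $\lim_n\|x_n-z\|$ exists for each $z\in\Omega$ and that all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ has a weak limit in $\Omega$.
\end{lemma}

\section{Main results}

We state the algorithm, prove its weak and linear convergence, and then bound its complexity.

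\subsection{Algorithm}

Besides the current iterate, the method stores an earlier iterate $w$ and a number $S$. This number is a guaranteed decrease, since $w$, of the squared distance to every solution.

\begin{algorithm}[Relaxed CQ algorithm with extrapolation]\label{alg}\mbox{}
\begin{enumerate}[label=Step \arabic*.,leftmargin=*,align=left,start=0]
\item Choose $x_0\in\HH_1$, $\rho\in(0,4)$, $\sigma\in(0,1)$, and numbers $M_k\ge2$, $\beta_k>0$ $(k\ge1)$ with $\sum_k\beta_k^2<\infty$. Set $n:=0$, $k:=1$, $w:=x_0$, $S:=0$.

\item Compute $Tx_n$ and $\Delta(x_n)$, and stop if $\Delta(x_n)=0$. If
\[
S\le M_k\big(\Delta(w)-\Delta(x_n)\big),
\]
set $w:=x_n$ and $S:=0$.

\item (\emph{CQ step}) If
\[
S<M_k\big(\Delta(w)+\Delta(x_n)\big),
\]
set $x_{n+1}:=Tx_n$ and $S:=S+\Delta(x_n)$, and go to Step 4.

\item Put $r=\|x_n-w\|$, $v=(x_n-w)/r$ and $p=(r^2+S)/(2r)$.
\begin{itemize}
\item[(a)] (\emph{Extrapolation}) If $4r^2\le S$, set $x_{n+1}:=w+pv$ and $S:=p^2$.
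\item[(b)] (\emph{Jump}) Otherwise, set $x_{n+1}:=w+\max\{r,p+\beta_k\}\,v$, and then $w:=x_{n+1}$, $S:=0$, $k:=k+1$.
\end{itemize}

\item Set $n:=n+1$ and return to Step 1.
\end{enumerate}
\end{algorithm}

\begin{remark}
(i) Each iteration uses $A$, $A^*$, $P_C$ and $P_Q$ once, because $\Delta(w)$ can be stored.

(ii) If the algorithm stops, then $x_n\in\Omega$ by Lemma \ref{step}(ii). From now on we consider runs that do not stop. Lemma \ref{invariant} shows that $r>0$ in Step 3.

(iii) Step 3(a) can be written as $x_{n+1}=w+\frac12(1+S/r^2)(x_n-w)$. This is the relaxation rule in \eqref{T} with $\sigma=\frac12$, applied to the whole block of steps from $w$ to $x_n$.
\end{remark}

The iterations that begin with a given value of $k$ form the $k$th \emph{cycle}, whose first index is denoted by $n_k$. A cycle either ends with a jump or is infinite. We write $w_n$ and $S_n$ for the values of $w$ and $S$ after Step 1 of iteration $n$. If $n$ lies in cycle $k$, then $w_n=x_m$ for some $m$ with $n_k\le m\le n$.

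\subsection{Weak convergence}

We first show that only a jump can increase the distance to a solution.

\begin{lemma}\label{invariant}
Algorithm \ref{alg} is well defined, and the following hold for all $z\in\Omega$.
\begin{itemize}
\item[\rm(i)] $\|x_n-z\|^2\le\|w_n-z\|^2-S_n$.
\item[\rm(ii)] In Step 3, $\langle z-w_n,v\rangle\ge p$.
\item[\rm(iii)] At the jump that ends cycle $k$, $\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\beta_k^2$. At all other iterations, $\|x_{n+1}-z\|\le\|x_n-z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (i) and (ii) together by induction. The inequality in (i) is an equality whenever $w$ is reset, and a CQ step preserves it by Lemma \ref{step}(i). In Step 3 we have $S_n>0$, so (i) implies $r>0$. Substituting $x_n=w_n+rv$ into (i) gives (ii). Consequently,
\[
\|w_n+pv-z\|^2\le\|w_n-z\|^2-p^2,
\]
and Step 3(a) preserves (i) as well.

For a CQ step, (iii) follows from Lemma \ref{step}(i). In Step 3 we have $x_{n+1}=w_n+\ell v$ with $\ell\ge r$, since $p\ge5r/2$ in case (a). By (ii),
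\[
\begin{aligned}
\|x_{n+1}-z\|^2-\|x_n-z\|^2&=(\ell-r)\big(\ell+r-2\langle z-w_n,v\rangle\big)\\
&\le(\ell-p)^2-(r-p)^2.
\end{aligned}
\]
The right-hand side is at most $0$ if $\ell\in\{p,r\}$, and at most $\beta_k^2$ if $\ell=p+\beta_k$.
\end{proof}

It follows that, for any $\bar z\in\Omega$, all iterates lie in $B(\bar z,R)$, where
\begin{equation}\label{R}
R^2:=\|x_0-\bar z\|^2+\sum_{k=1}^\infty\beta_k^2 .
\end{equation}
The next lemma explains the tests in Steps 1 and 2. It uses no regularity assumption.

\begin{lemma}\label{cycle}
Consider cycle $k$.
\begin{itemize}
\item[\rm(i)] If it is infinite, then it consists of CQ steps only, and there are $x^*\in\Omega$ and $c>0$ such that $\|x_n-x^*\|\le c\,(1-1/M_k)^{n/2}$ for all $n\ge0$.
\item[\rm(ii)] For $0<\varepsilon\le R$, it contains at most $6M_k\ln(eR/\varepsilon)$ indices $n$ with $\Delta(x_n)>\varepsilon^2$.
\end{itemize}
\end{lemma}

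\begin{proof}
Write $M=M_k$ and $U_n=M\Delta(w_n)-S_n$. Step 1 replaces the quantity $M\Delta(w)-S$ by the minimum of itself and $M\Delta(x_n)$. Together with Lemmas \ref{step}(i) and \ref{invariant}(i), this gives
\begin{equation}\label{Ubound}
-R^2\le-S_n\le U_n\le M\Delta(x_n)\le MR^2 .
\end{equation}
We claim that, if $n$ and $n+1$ both lie in the cycle, then
\begin{equation}\label{U}
U_{n+1}\le U_n-\max\big\{\Delta(x_n),\,|U_n|/M\big\}.
\end{equation}
At a CQ step we have $U_n>-M\Delta(x_n)$. Hence $|U_n|/M\le\Delta(x_n)$, and $S$ grows by $\Delta(x_n)$. In Step 3(a) we have $S_n\ge|U_n|\ge M\Delta(x_n)$. Moreover, $r\le\frac12\sqrt{S_n}$ implies $p\ge\frac54\sqrt{S_n}$, so $S$ grows by at least
\[
\tfrac9{16}S_n\ge|U_n|/M\ge\Delta(x_n).
\]
In both cases $w$ is unchanged, and the following Step 1 cannot increase $M\Delta(w)-S$. This proves \eqref{U}.

(i) Suppose that $U_n\le0$ for some $n\ge n_k$. Then $U_{n+1}<0$, and by \eqref{U} its absolute value subsequently grows by a factor of at least $1+1/M$ per iteration. This contradicts \eqref{Ubound}. So $U_n>0$ throughout the cycle, and Step 3 is never reached. Now \eqref{U} yields
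\[
\Delta(x_n)\le U_n\le(1-1/M)^{n-n_k}MR^2\qquad(n\ge n_k).
\]
By Lemma \ref{step}(ii), the numbers $\|x_{n+1}-x_n\|$, $\dd_C(x_n)$ and $\dd_Q(Ax_n)$ are $O((1-1/M)^{n/2})$. Summing the geometric series proves (i).

(ii) By \eqref{U}, $U_n$ decreases along the cycle. We count the indices in three ranges.
\begin{itemize}
\item While $U_n>M\varepsilon^2$, we have $U_{n+1}\le e^{-1/M}U_n$. By \eqref{Ubound}, this range contains at most $1+2M\ln(R/\varepsilon)$ indices.
\item While $|U_n|\le M\varepsilon^2$, an index with $\Delta(x_n)>\varepsilon^2$ lowers $U_n$ by more than $\varepsilon^2$, unless it ends the cycle. There are at most $2M+1$ such indices.
\item While $U_n<-M\varepsilon^2$, we have $|U_{n+1}|\ge(1+1/M)|U_n|\ge e^{1/(2M)}|U_n|$. By \eqref{Ubound}, this range contains at most $1+4M\ln(R/\varepsilon)$ indices.
\end{itemize}
The total is at most $6M\ln(R/\varepsilon)+2M+3\le6M\ln(eR/\varepsilon)$.
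\end{proof}

\begin{theorem}\label{weak}
The sequence produced by Algorithm \ref{alg} has a weak limit in $\Omega$.
\end{theorem}

\begin{proof}
By Lemma \ref{cycle}(i), we may assume that there are infinitely many cycles. Let $z\in\Omega$. By Lemma \ref{invariant}(iii) and $\sum_k\beta_k^2<\infty$, the sequence $\|x_n-z\|$ converges. Since $w_n$ is an iterate of the current cycle, $\|w_n-z\|$ has the same limit. At a CQ step,
\[
\Delta(x_n)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2,
\]
and at any other step,
\[
\Delta(x_n)\le S_n\le\|w_n-z\|^2-\|x_n-z\|^2.
\]
Thus $\Delta(x_n)\to0$, and $\dd_C(x_n)+\dd_Q(Ax_n)\to0$ by Lemma \ref{step}(ii). The function $\dd_C+\dd_Q\circ A$ is convex and continuous, hence weakly lower semicontinuous. So every weak sequential cluster point lies in $\Omega$, and Lemma \ref{opial} applies.
\end{proof}

\subsection{Linear convergence}

By Lemma \ref{cycle}(i), linear convergence follows once the number of jumps is finite. We prove this under either of two hypotheses.
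\begin{itemize}
\item[(H1)] The SFP is boundedly linearly regular.
\item[(H2)] The SFP is regular at some solution, and $\ri\Omega\ne\emptyset$.
\end{itemize}
Under (H1), we fix any $\bar z\in\Omega$ and a constant $\gamma$ for which \eqref{EB} holds on $C\cap B(\bar z,R)$. Under (H2), we let $\gamma$ be a regularity constant at any one solution, and we fix $\bar z\in\Omega$ and $\delta>0$ with $V\cap B(\bar z,\delta)\subseteq\Omega$. In both cases, $R$ is given by \eqref{R} and $K$ by Lemma \ref{step}(iii). None of these quantities is used by the algorithm.

\begin{lemma}\label{jumps}
Let $G$ be the set of those $k$ for which $M_k\ge11K^2$ and cycle $k$ ends with a jump. Under {\rm(H1)}, $G=\emptyset$. Under {\rm(H2)},
\begin{equation}\label{budget}
\sum_{k\in G}\beta_k\le R^2/\delta .
\end{equation}
\end{lemma}

\begin{proof}
Assume (H1), and let $n$ lie in a cycle with $M_k\ge11K^2$. Since $P_Cw_n\in C\cap B(\bar z,R)$, Lemmas \ref{invariant}(i) and \ref{step}(iii) give
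\[
S_n\le\dd_\Omega^2(w_n)\le K^2\Delta(w_n)<M_k\big(\Delta(w_n)+\Delta(x_n)\big).
\]
So iteration $n$ is a CQ step, and $G=\emptyset$.

Assume (H2). By Lemmas \ref{global} and \ref{step}(iii), $\dd_V(x)\le K\sqrt{\Delta(x)}$ for every $x\in\HH_1$. Let $\Pi$ be the orthogonal projection onto the subspace $V-\bar z$. Take $k\in G$, and let $n$ be the last index of cycle $k$. The conditions for a jump read
\[
M_k\big(\Delta(w_n)+\Delta(x_n)\big)\le S_n<4r^2 .
\]
Therefore
\[
r^2\|v-\Pi v\|^2\le\big(\dd_V(w_n)+\dd_V(x_n)\big)^2
\le2K^2\big(\Delta(w_n)+\Delta(x_n)\big)\le\tfrac8{11}r^2,
\]
and so $\|\Pi v\|\ge\frac12$. The point $\bar z-\delta\,\Pi v/\|\Pi v\|$ belongs to $\Omega$. Applying Lemma \ref{invariant}(ii) to it, we obtain
\begin{equation}\label{deep}
\langle\bar z-w_n,v\rangle\ge p+\delta\|\Pi v\|\ge p+\delta/2 .
\end{equation}

Let $\ell=\max\{r,p+\beta_k\}\ge\beta_k$. The number $\ell^2-2\ell p$ equals $-S_n$ or $\beta_k^2-p^2$, so it is at most $\beta_k^2$. By \eqref{deep} and Lemma \ref{invariant}(iii),
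\[
\begin{aligned}
\|x_{n_{k+1}}-\bar z\|^2&\le\|w_n-\bar z\|^2+\ell^2-2\ell p-\ell\delta\\
&\le\|x_{n_k}-\bar z\|^2+\beta_k^2-\delta\beta_k .
\end{aligned}
\]
For a finite cycle $k\notin G$, Lemma \ref{invariant}(iii) gives the same final bound without the term $-\delta\beta_k$. Summing over the finite cycles proves \eqref{budget}.
\end{proof}

We now require that
\begin{equation}\label{param}
\sum_{k:\,M_k\ge\mu}\beta_k=\infty\qquad\text{for every }\mu>0 .
\end{equation}
This holds, for instance, for $M_k=k+1$ and $\beta_k=1/k$.

\begin{theorem}\label{linear}
Assume \eqref{param} and either {\rm(H1)} or {\rm(H2)}. Then Algorithm \ref{alg} satisfies $x_{n+1}=Tx_n$ for all large $n$, and there are $x^*\in\Omega$, $c>0$ and $q\in(0,1)$ such that
\[
\|x_n-x^*\|\le cq^n\qquad\text{for all }n\ge0 .
\]
In particular, if $\Omega$ is finite-dimensional, regularity at one solution gives linear convergence from every initial point.
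\end{theorem}

\begin{proof}
If there were infinitely many cycles, then $G=\{k:M_k\ge11K^2\}$, and \eqref{param} would contradict Lemma \ref{jumps}. So some cycle is infinite, and Lemma \ref{cycle}(i) applies.
\end{proof}

\begin{remark}
(i) Under (H1), the choice $M_1\ge11K^2$ gives $x_n=T^nx_0$ for all $n$. Thus Theorem \ref{linear} contains \cite[Theorem 3.2]{Dong}.

(ii) The proof uses \eqref{param} only for $\mu=11K^2$. If $K$ is known, one may take $M_k\equiv11K^2$ and $\beta_k=1/k$, which gives $q^2=1-1/(11K^2)$. Under (H2), this rate can be computed from the best-conditioned solution. The rates in \cite{Dong,WangHu} require a constant that is valid on a whole ball containing the iterates.
\end{remark}

\subsection{Iteration complexity}

The constant $c$ in Theorem \ref{linear} depends on the time of the last jump. The residuals, however, admit a uniform bound. We use a schedule in the spirit of the universal restart sequence of Luby et al.\ \cite{LSZ}. Fix any $b>0$. If $2^l\le k<2^{l+1}$ and $2^i$ is the largest power of two dividing $k$, let
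\begin{equation}\label{schedule}
M_k=2^{i+1},\qquad\beta_k=\frac{b}{(l+1)^2}\sqrt{\frac{M_k}{2^l}} .
\end{equation}
Below, $c_0$ denotes absolute constants.

\begin{lemma}\label{ruler}
The schedule \eqref{schedule} satisfies $\sum_k\beta_k^2\le3b^2$ and \eqref{param}. Moreover, let $\mu\ge2$, $\Theta\ge1$ and $X=\mu\Theta^2$. Then, for every integer $\bar k\ge1$,
\[
\sum_{k<\bar k,\ M_k\ge\mu}\beta_k\le b\,\Theta
\quad\Longrightarrow\quad
\sum_{k\le\bar k}M_k\le c_0X\ln^5X .
\]
\end{lemma}

\begin{proof}
The sum of the $M_k$ over the block $2^l\le k<2^{l+1}$ equals $(l+2)2^l$. Hence $\sum_k\beta_k^2=b^2\sum_{l\ge0}(l+2)/(l+1)^4\le3b^2$.

Let $M\in[\mu,2\mu)$ be a power of two. If $2^l\ge M$, the block contains $2^l/M$ indices with $M_k=M$. Their $\beta_k$ add up to $b\sqrt{2^l/M}/(l+1)^2$, which tends to infinity with $l$. This proves \eqref{param}.

The last claim is trivial for $\bar k=1$. Otherwise choose $l$ with $2^{l+1}\le\bar k<2^{l+2}$. The preceding count gives $2^l\le2X(l+1)^4$, and this also holds if $2^l<M$. Thus $l+1=O(\ln X)$ and $2^l=O(X\ln^4X)$. Finally, $\sum_{k\le\bar k}M_k\le(l+3)2^{l+2}$.
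\end{proof}

Set $\Theta=1$ under (H1), and $\Theta=\max\{1,R^2/(b\delta)\}$ under (H2). If $b$ is comparable to $\|x_0-\bar z\|$, the latter is $O(1+\|x_0-\bar z\|/\delta)$.

\begin{theorem}\label{complexity}
Assume {\rm(H1)} or {\rm(H2)}, use the schedule \eqref{schedule}, and let $X=11K^2\Theta^2$. For $0<\varepsilon\le R$, all but at most
\begin{equation}\label{count}
c_0\,X\ln^5X\,\ln(eR/\varepsilon)
\end{equation}
iterates satisfy $\Delta(x_n)\le\varepsilon^2$. For fixed $\rho$ and $\sigma$, these iterates have $\dd_C(x_n)=O(\varepsilon)$ and $\dd_Q(Ax_n)=O(\|A\|\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\bar k$ be the last cycle. Lemmas \ref{jumps} and \ref{ruler}, with $\mu=11K^2$, bound $\sum_{k\le\bar k}M_k$. Now sum Lemma \ref{cycle}(ii) over $k\le\bar k$ and use Lemma \ref{step}(ii).
\end{proof}

Up to logarithms, \eqref{count} is quadratic in $\|A\|/\gamma$, as is the bound implied by \cite{Dong}. If a positive number $L\ge\|A\|$ is known, the dependence can be made linear by means of the accelerated method of Auslender and Teboulle \cite{AT}. Given $x$, let $a_0=u_0=P_Cx$, $\theta_i=2/(i+2)$, and
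\[
\begin{gathered}
h_i=(1-\theta_i)a_i+\theta_iu_i,\qquad
u_{i+1}=P_C\Big(u_i-\frac{\nabla f(h_i)}{\theta_iL^2}\Big),\\
a_{i+1}=(1-\theta_i)a_i+\theta_iu_{i+1}.
\end{gathered}
\]
For $m\ge1$, define
\[
T_mx=\frac{x+a_m+u_m}3,\qquad
\Delta_m(x)=\frac{m^2\dd_Q^2(Aa_m)}{12L^2}+\frac{\|x-a_m\|^2+\|x-u_m\|^2}9 .
\]
The \emph{accelerated variant} of Algorithm \ref{alg} takes $M_k$ and $\beta_k$ from \eqref{schedule}. In cycle $k$ it uses $(T_{M_k},\Delta_{M_k})$ in place of $(T,\Delta)$, and the number $539=11\cdot7^2$ in place of the factor $M_k$ in the two tests.

\begin{theorem}\label{fast}
The accelerated variant converges weakly to a solution. Under {\rm(H1)} or {\rm(H2)}, it converges linearly. In that case, for $0<\varepsilon\le R$, the number of gradient evaluations needed to reach $\dd_C(x_n)\le3\varepsilon$ and $\dd_Q(Ax_n)\le7L\varepsilon$ is at most \eqref{count} with $X=\max\{2,L/\gamma\}\,\Theta^2$.
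\end{theorem}

\begin{proof}
Let $z\in\Omega$. We first recall the standard estimate for the inner iteration. The descent lemma, convexity and the characterization of $P_C$ give
\[
\begin{aligned}
f(a_{i+1})&\le(1-\theta_i)f(a_i)+\theta_i\big[f(h_i)+\langle\nabla f(h_i),u_{i+1}-h_i\rangle\big]
+\tfrac{\theta_i^2L^2}2\|u_{i+1}-u_i\|^2\\
&\le(1-\theta_i)f(a_i)+\tfrac{\theta_i^2L^2}2\big(\|u_i-z\|^2-\|u_{i+1}-z\|^2\big).
\end{aligned}
\]
Divide by $\theta_i^2$ and sum, using $\theta_0=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$. This yields
\[
\|u_m-z\|^2+\frac{m^2}{4L^2}\dd_Q^2(Aa_m)\le\|x-z\|^2\qquad(m\ge1).
\]
As $a_m$ is a convex combination of $u_1,\dots,u_m$, we also have $a_m\in C$ and $\|a_m-z\|\le\|x-z\|$. Therefore
\[
\begin{aligned}
\|T_mx-z\|^2&\le\frac{\|x-z\|^2+\|a_m-z\|^2+\|u_m-z\|^2}3-\frac{\|x-a_m\|^2+\|x-u_m\|^2}9\\
&\le\|x-z\|^2-\Delta_m(x).
\end{aligned}
\]

Write $\eta=\sqrt{\Delta_m(x)}$. Then $\|x-a_m\|\le3\eta$, $\|x-u_m\|\le3\eta$ and $\dd_Q(Aa_m)\le4L\eta/m$. Hence
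\[
\|T_mx-x\|\le2\eta,\qquad\dd_C(x)\le3\eta,\qquad\dd_Q(Ax)\le7L\eta .
\]
These estimates replace Lemma \ref{step}(i) and (ii), uniformly in $m$. So Lemma \ref{invariant}, Lemma \ref{cycle} (with $539$ for $M_k$) and Theorem \ref{weak} hold with the same proofs.

Now let $m\ge\mu:=\max\{2,L/\gamma\}$ and $x\in B(\bar z,R)$. Take $E=\Omega$ under (H1) and $E=V$ under (H2). Since $a_m\in C\cap B(\bar z,R)$,
\[
\dd_E(x)\le\|x-a_m\|+\gamma^{-1}\dd_Q(Aa_m)\le7\eta .
\]
Thus the proof of Lemma \ref{jumps} applies, with $K=7$, to the cycles with $M_k\ge\mu$. By Lemma \ref{ruler} there is a last cycle $\bar k$, which gives linear convergence, and $\sum_{k\le\bar k}M_k\le c_0X\ln^5X$. Cycle $k$ has $O(\ln(eR/\varepsilon))$ iterations with $\eta>\varepsilon$, and each costs $M_k$ gradients. Summing over $k$ finishes the proof.
\end{proof}

\section{Examples and lower bounds}

We first describe problems that satisfy (H2). We then show that neither the extrapolation nor the relative interior point can be omitted.

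\begin{example}
(i) In finite dimensions, (H2) holds if $C$ and $Q$ coincide with polyhedra near $z$ and $Az$, respectively, for one $z\in\Omega$. This follows from the bounded linear regularity of polyhedral problems \cite{WangHu}. The shape of the sets elsewhere is irrelevant.

(ii) Consider equations together with pointwise constraints:
\[
A=(A_1,A_2),\qquad Q=\{y_0\}\times\{g\in L^2:g\le u\ \text{a.e.}\}.
\]
Suppose that $A_1$ has closed range and that $A_2:\HH_1\to L^2$ is also bounded as a map into $L^\infty$. Let $z\in\Int C$ satisfy $A_1z=y_0$ and $A_2z\le u-\eta$ a.e.\ for some $\eta>0$. Near $z$, the set $\Omega$ coincides with $\{x:A_1x=y_0\}$. Hence $z\in\ri\Omega$, and the closed range of $A_1$ gives regularity at $z$.

Here (H1) can fail in very simple cases. Take $C=\mathbb R^2$, no equations, $u=1$ and $(A_2x)(\theta)=x_1\cos\theta+x_2\sin\theta$ on $(0,2\pi)$. Then $\Omega$ is the unit disc. A point at a small distance $h$ from it violates the constraint by at most $h$, on a set of measure $O(\sqrt h)$. So $\dd_Q(Ax)=O(h^{5/4})$.
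\end{example}

\begin{example}\label{slow}
Let $\psi(s)=0$ for $s\le0$ and $\psi(s)=e^{-1/s}$ for $0<s\le\frac12$, and continue $\psi$ along its tangent for $s>\frac12$. This is a convex $C^1$ function with $0\le\psi'\le1$. In $\mathbb R^2$, take
\[
A=I,\qquad C=\mathbb R\times\{0\},\qquad Q=\{(s,t):t\ge\psi(s)\}.
\]
Then $\Omega=(-\infty,0]\times\{0\}$ and $C\cap\Int Q=\emptyset$. The problem is regular at $(-1,0)$, so Algorithm \ref{alg} converges linearly under \eqref{param}. In contrast, for all $\rho$ and $\sigma$, and for every $x_0=(s_0,t_0)$ with $s_0>0$ and $\|x_0\|\le\rho/100$, Dong's iteration satisfies
\begin{equation}\label{sub}
\dd_\Omega(T^nx_0)\ge\big(1/s_0+50n/\rho\big)^{-1}\qquad(n\ge0).
\end{equation}

To prove this, let $x=(s,t)$ with $s>0$ and $\|x\|\le\rho/100$, and let $s'$ be the first coordinate of $Tx$. If $x\in Q$, then $s'=s$. Otherwise
\[
P_Qx=(\xi,\psi(\xi)),\qquad x-P_Qx=h\,(\psi'(\xi),-1),
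\]
where $0<\xi<s$ and $0<h=\psi(\xi)-t\le\|x\|$. Here $\tau=\rho/2$. With $\alpha=\rho h\psi'(\xi)/2$, we find
\[
D=\alpha^2+t^2,\qquad N\le2h^2,\qquad s-s'=\sigma(1+N/D)\alpha .
\]
If $|t|>\psi(\xi)$, then $h\le2|t|$ and $N/D\le8$. If $|t|\le\psi(\xi)$, then $h\le2\psi(\xi)$ and
\[
\frac{N\alpha}D\le\frac{2h^2}\alpha\le\frac{8\psi(\xi)}{\rho\,\psi'(\xi)}=\frac{8\xi^2}\rho .
\]
Also $\psi'(\xi)\le5\xi^2$, so $\alpha\le\rho^2\xi^2/40$. In either case,
\[
s-s'\le9\alpha+8\xi^2/\rho\le25s^2/\rho\le s/4 .
\]
Thus $s'>0$ and $1/s'\le1/s+50/\rho$. Since $0\in\Omega$, we also have $\|Tx\|\le\|x\|$, and \eqref{sub} follows by induction.
\end{example}

Call a point of $\HH_1$ \emph{$n$-reachable} if it can be obtained from $0$ by finitely many linear combinations and projections onto $C$, together with at most $n$ evaluations of $\nabla f$. The coefficients may be chosen in any way. For $x_0=0$, this covers \eqref{CQ} with arbitrary parameters, its inertial versions, and both of our algorithms. The next proof follows the classical strategy of revealing one coordinate per gradient (see \cite{Nesterov}).

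\begin{theorem}\label{lower}
\begin{itemize}
\item[\rm(i)] There is an SFP, regular at one of its solutions, for which every $n$-reachable point satisfies $\dd_\Omega(x)\ge(n+1)^{-1/2}$.
\item[\rm(ii)] For each integer $J\ge1$, there is an SFP satisfying {\rm(H2)} with $\|A\|=\gamma=\delta=1$ and $\|\bar z\|=2\sqrt J$, for which every $(J-1)$-reachable point satisfies $\dd_Q(Ax)\ge1/(2J)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y$ be $\ell^2$ or $\mathbb R^J$, with standard basis $\{e_i\}$, and let $W_n=\operatorname{span}\{e_1,\dots,e_n\}$. For a positive nonincreasing sequence $s\in Y$, put
\[
Q=\{(y,t)\in Y\times\mathbb R:\ y_i+it\ge s_i\ \text{for all }i\}.
\]
We claim that
\begin{equation}\label{chain}
P_Q(y,0)\in W_{n+1}\times\mathbb R\qquad\text{for }y\in W_n,\ n<\dim Y .
\end{equation}
The projection of $(y,0)$ onto the set defined by the first $n+1$ constraints has the form $(y+\sum_{i\le n+1}\mu_ie_i,\ t)$, where $\mu_i\ge0$ and $t=\sum_ii\mu_i$. Since $\mu_{n+1}\le t$, the constraint with index $n+1$ gives $(n+2)t\ge s_{n+1}$. Hence $it\ge s_i$ for all $i\ge n+2$. This projection therefore lies in $Q$ and equals $P_Q(y,0)$, which proves \eqref{chain}.

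(i) Take $Y=\ell^2$, $s_i=1/i$, $\HH_1=\HH_2=Y\times\mathbb R$, $A(y,t)=(y,0)$ and
\[
C=\{(y,t):\ y_i\ge s_i\max\{t,0\}\ \text{for all }i\}.
\]
Then $\Omega=\{(y,t):y_i\ge s_i\max\{t,1\}\ \text{for all }i\}$. All points of $C$ within distance $1$ of $(2s,2)$ are solutions, so the SFP is regular at $(2s,2)$.

Let $y_+$ be the coordinatewise positive part of $y$. Since $(y_+,0)\in C\subseteq\ell^2_+\times\mathbb R$, we have $P_C(y,0)=(y_+,0)$. Together with \eqref{chain}, this shows that every $n$-reachable point lies in $W_n\times\{0\}$. Its squared distance to $\Omega$ is at least $\sum_{i>n}i^{-2}\ge1/(n+1)$.

(ii) Take $\HH_1=C=Y=\mathbb R^J$, $s_i=1$ and $Ay=(y,0)$. Then $\Omega=\{y:y_i\ge1\ \text{for all }i\}$ contains $B(\bar z,1)$ for $\bar z=(2,\dots,2)$. By \eqref{chain}, a $(J-1)$-reachable point has $y_J=0$. The last constraint of $Q$ then gives $\dd_Q(Ay)\ge(1+J^2)^{-1/2}\ge1/(2J)$.
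\end{proof}

\begin{remark}
Part (i) shows that the condition $\ri\Omega\ne\emptyset$ cannot be removed from (H2) for any method of this class. In part (ii), the choice $b=\|\bar z\|$ gives $\Theta\le8\sqrt J$, so the exponent of $\Theta$ in Theorems \ref{complexity} and \ref{fast} cannot be lowered. The order $(L/\gamma)\ln(1/\varepsilon)$ in Theorem \ref{fast} is already necessary for invertible linear equations. This is the classical lower bound for strongly convex quadratics \cite[Theorem 2.1.13]{Nesterov}.
\end{remark}

\section{Some concluding remarks}

With an occasional extrapolation, the adaptive relaxed CQ algorithm converges linearly as soon as one solution is regular and $\ri\Omega\neq\emptyset$. It needs no additional projections and no knowledge of the regular solution, and after finitely many iterations it takes only the original steps.

Our results are theoretical, and we have not tested the method numerically. The lower bounds treat the factors $L/\gamma$ and $\Theta^2$ separately, and we do not know whether their product is necessary. We also leave open whether a H\"olderian error bound at one solution yields the corresponding sublinear rate from every initial point.

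\end{document}
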